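\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\LARGE \bf Delay Margins and Worst-Case Delays of Linear Systems\\
with Slowly Varying State Delay at a Simple Crossing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the system $\dot x=Ax+A_dx(t-\tau(t))$ with $0\le\tau\le h$ and $|\dot\tau|\le r$, for small $r$. The system has arbitrary dimension and is stable without delay. It is assumed to lose stability at a constant delay $h_0$, where one simple pair of roots $\pm j\omega$ crosses the imaginary axis transversally. The true delay margin is shown to be
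\[
h_0-\frac{r}{2\pi\omega}\int_0^\pi\max\{\kappa\sin s-s,\,0\}\,ds+O(r^2),
\]
where $\kappa$ is computed from the critical eigenvectors. For $\kappa\ne1$ and all sufficiently small $r$, a necessary and sufficient stability condition is obtained. If $\kappa<1$, no margin is lost. If $\kappa>1$, it suffices to test a two-parameter family of periodic delays with triangular notches. The best margin certifiable by quadratic Lyapunov--Krasovskii functionals, with arbitrary dependence on the current delay, is also determined to first order. It falls strictly short of the true margin whenever $\kappa>1$. The first-order formula for the true margin extends to linear parameter-varying (LPV) systems whose only critical parameter value is a nondegenerate vertex of the parameter box.
\end{abstract}

\section{Introduction}

Delays that drift with time occur in networked control, machining and transport processes. A basic design quantity for such systems is the delay margin, the largest delay bound under which stability is retained. For a constant delay it follows from the characteristic equation. Quadratic Lyapunov--Krasovskii functionals (LKFs) are then nonconservative \cite{GKC}, and hierarchies of linear matrix inequalities (LMIs) attain the margin in the limit \cite{BSG}.

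For time-varying delays with a rate bound, the standard tools give sufficient conditions. They include LKFs \cite{Fri,SG}, integral quadratic constraints (IQCs) and small-gain arguments \cite{KR,SF}, and recent parametric uncertainty models \cite{TTSP}. Wu \cite{Wu} applies dynamic IQCs to state-feedback design for delayed LPV systems. He observes that the certified margin shrinks as the rate bound grows, and points out how hard it is to locate the conservatism of LKF conditions. Comparing one sufficient condition with another leaves three questions open. How much of the lost margin is really lost? Which delay causes the loss? How much could better functionals recover? The role of the rate is also raised as an open problem, for predictor feedback, in \cite{KK}.

Exact answers are scarce. Myshkis's $3/2$ theorem and its refinements concern scalar equations without a rate bound \cite{SB}. Periodic worst cases are known for differential inclusions of order two and three \cite{PR}, but they need not exist for matrix products \cite{BM}. Boundedness is undecidable for discrete-time systems with switching delays \cite{JDD}, and so is uniform stability of continuous-time switched systems \cite{Und}.

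This paper answers the three questions for small rate bounds $r$, for systems of any dimension whose first constant-delay instability is a simple transversal crossing. The answers depend on one number $\kappa$.
\begin{enumerate}
\item The loss of margin is given in closed form up to $O(r^2)$. It is exactly zero for small $r$ if $\kappa<1$ (Theorem~\ref{T1}). For LPV systems with a nondegenerate critical vertex, the losses caused by the delay and by the parameters add to first order (Theorem~\ref{T3}).
\item If $\kappa>1$ and $r$ is small, stability under all admissible delays is \emph{equivalent} to stability under constant delays and periodic trains of triangular notches (Theorem~\ref{T2}). This equivalence has no error term.
\item The first-order loss of the best quadratic LKF is given by a scalar differential inequality (Theorem~\ref{T4}). For $\kappa>1$ it exceeds the true loss. The ratio is unbounded as $\kappa\downarrow1$ and tends to $\pi/2$ as $\kappa\to\infty$.
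\end{enumerate}
With a single delayed channel, $\kappa>1$ holds unless the critical root crosses the axis at a right angle.

Several ingredients are classical: spectral projection for delay equations \cite{HVL,CZ}, the frozen-time argument \cite{Des}, and complete functionals for small delay perturbations \cite{KN,Fri}. The destabilizing mechanism is parametric resonance, which is familiar for prescribed periodic delays \cite{IS}. Proving optimality by adding a telescoping term is the sub-action method of ergodic optimization \cite{Jen}. Examples of stable switched systems without a quadratic Lyapunov function are well known \cite{DM}. The contribution here is the solution of the optimization over all rate-bounded delays, and over all quadratic functionals, in the regime described above.

{\bf Notation}. The Euclidean norm is $|\cdot|$, and $s_+=\max\{s,0\}$. Histories are $x_t(s)=x(t+s)$, $s\in[-h,0]$. They are measured in $\mathcal M=\mathbf R^n\times L_2[-h,0]$ and in $\mathcal H=H^1[-h,0]\subset\mathcal M$, with norms
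\[
\|\phi\|_0^2=|\phi(0)|^2+\int_{-h}^0|\phi|^2,\qquad
\|\phi\|^2=\|\phi\|_0^2+\int_{-h}^0|\phi'|^2 .
\]
Unless stated otherwise, the positive constants $C$, $c_0$ and those in $O(\cdot)$ depend only on the plant. They may change from line to line.

Section~\ref{S2} collects facts on constant delays, and Section~\ref{S3} states the problem. Section~\ref{S4} determines the margin and the worst-case delay. Section~\ref{S5} treats quadratic functionals. Examples and conclusions follow in Sections~\ref{S6} and~\ref{S7}.

\section{Preliminaries}\label{S2}

If $g$ is Lipschitz with $\dot g\ge1/2$ and $|e(t)|\le\eta$, then
\begin{equation}\label{shift}
\|x(g+e)-x(g)\|_{L_2}\le3\eta\,\|\dot x\|_{L_2}.
\end{equation}
This follows from Minkowski's inequality, since the difference is at most $\int_{-\eta}^{\eta}|\dot x(g(t)+s)|\,ds$, with $\dot x$ extended by zero.

Consider the forced equation with constant delay
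\begin{equation}\label{frozen}
\dot x(t)=Ax(t)+A_dx(t-h)+f(t).
\end{equation}
Let $S(t)$ be its unforced solution semigroup, and let $\Delta(s,h)=sI-A-A_de^{-sh}$. At a simple nonreal root $\lambda$ of $\det\Delta$, choose $v,w\in\mathbf C^n$ with
\begin{equation}\label{vw}
\Delta(\lambda,h)v=0,\qquad w^T\Delta(\lambda,h)=0,\qquad w^T(I+hA_de^{-\lambda h})v=1 .
\end{equation}
These can be taken locally smooth in $h$. For a history $\phi$ and $z\in\mathbf C$, define
\[
\ell\phi=w^T\Big(\phi(0)+\int_{-h}^0e^{-\lambda(s+h)}A_d\phi(s)\,ds\Big),\qquad
(Ez)(s)=2\re(ze^{\lambda s}v),
\]
and set $P=I-E\ell$ and $Y=\ker\ell\subset\mathcal M$.

\begin{lemma}\label{L1}
Let $h$ range over a compact interval in $(0,\infty)$, and let $\mu>0$. Suppose that the only roots in $\re s\ge-2\mu$ are a simple nonreal pair $\lambda,\bar\lambda$ with $\re\lambda>-2\mu$. Then, uniformly in $h$:
\begin{itemize}
\item[(a)] $\ell E=I$, and $z=\ell x_t$ satisfies $\dot z=\lambda z+w^Tf$ along \eqref{frozen}.
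\item[(b)] On $Y$, $S(t)$ has norm at most $Ce^{-2\mu t}$, both for $\|\cdot\|_0$ and for $\|\cdot\|$.
\item[(c)] There is a quadratic form with $0\le Q(y)\le C\|y\|^2$ such that $y=Px_t$ satisfies $\frac{d}{dt}Q(y)\le-\|y\|^2+C|f|^2$ along \eqref{frozen}.
\end{itemize}
If the delay in \eqref{frozen} is replaced by a constant $\tau_1\le h$ from a compact set of exponentially stable delays, then (b) and (c) hold uniformly with $P=I$, $Y=\mathcal M$ and a suitable $\mu$.
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{vw} by direct calculation.

For (b), move the Laplace inversion contour of the fundamental matrix $X$ to $\re s=-2\mu$. On this line $\Delta^{-1}-(s+3\mu)^{-1}I=O(|s|^{-2})$ uniformly. Hence $X(t)=2\re(e^{\lambda t}vw^T)+O(e^{-2\mu t})$. In the formula
\[
x(t)=X(t)\phi(0)+\int_{-h}^0X(t-s-h)A_d\phi(s)\,ds
\]
the leading part equals $2\re(e^{\lambda t}v\,\ell\phi)$ for $t\ge h$, and it vanishes on $Y$. This bounds $x$, and the equation then bounds $\dot x$.

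For (c), put $Q_1(y)=\int_0^\infty\|S(t)y\|_0^2\,dt$ and $Q_2(y)=\int_{-h}^0(s+h)|y'(s)|^2ds$. The input $f$ acts boundedly on $\mathcal M$, so
\[
\dot Q_1\le-\|y\|_0^2+C\|y\|_0|f|.
\]
Since $\partial_ty=\partial_sy-E(w^Tf)$, we also have
\[
\dot Q_2\le h|Ay(0)+A_dy(-h)+f|^2-\int_{-h}^0|y'|^2+C\|y\||f| .
\]
For every $\alpha>0$, $\sup|y|^2\le\alpha\int|y'|^2+C_\alpha\|y\|_0^2$. Thus $Q=KQ_1+2Q_2$ works for large $K$. The same arguments, without the residue term, prove the last assertion.
\end{proof}

By (b), $N(y)=\sup_{t\ge0}e^{\mu t}\|S(t)y\|$ is a norm on $Y\cap\mathcal H$ that is uniformly equivalent to $\|\cdot\|$. It satisfies $N(S(t)y)\le e^{-\mu t}N(y)$. Its closed unit ball $\mathcal B$ is convex, and is compact in the topology of uniform convergence.

\section{Problem Formulation}\label{S3}

Consider the system
\begin{equation}\label{plant}
\dot x(t)=Ax(t)+A_dx(t-\tau(t)),\qquad A,A_d\in\mathbf R^{n\times n}.
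\end{equation}
The delay belongs to the class $\mathcal T_{h,r}$ of $r$-Lipschitz functions $\tau:[0,\infty)\to[0,h]$. The closed loops of \cite{Wu}, including their filter states, have this form when the scheduling parameter is fixed and the disturbance is zero.

The system is \emph{robustly stable} on $\mathcal T_{h,r}$ if $|x(t)|\le Ke^{-\alpha t}\sup|x_0|$ for all continuous initial histories and all $\tau\in\mathcal T_{h,r}$, with common $K,\alpha>0$. The \emph{delay margin} $\bar h(r)$ is the supremum of all such $h$.

\begin{assumption}\label{A1}
The matrix $A+A_d$ is Hurwitz, and there is a smallest $h_0<\infty$ at which $\det\Delta(\cdot,h_0)$ has imaginary roots. These are one simple pair $\pm j\omega$, $\omega>0$. The root $\lambda(h)$ through $j\omega$ satisfies $a:=\re\lambda'(h_0)>0$.
\end{assumption}

This is the usual spectral condition for a Hopf bifurcation. Clearly $\bar h(r)\le h_0$. With $v,w$ as in \eqref{vw} at $h_0$, define
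\begin{equation}\label{kappa}
\kappa=\frac{\omega\,|w^TA_d\bar v|}{a},\qquad
c(\kappa)=\frac1\pi\int_0^\pi(\kappa\sin s-s)_+\,ds .
\end{equation}
Then $c(\kappa)=0$ for $\kappa\le1$. For $\kappa>1$, let $\theta\in(0,\pi)$ solve $\theta=\kappa\sin\theta$. In that case
\[
c(\kappa)=\frac{2\kappa(1-\cos\theta)-\theta^2}{2\pi}>0 .
\]
Differentiating \eqref{vw} gives $\lambda'=-\lambda e^{-\lambda h}w^TA_dv$. If $A_d$ has rank one, or if $v$ is real, then $|w^TA_d\bar v|=|w^TA_dv|$, and so
\begin{equation}\label{rankone}
\kappa=\frac{|\lambda'(h_0)|}{\re\lambda'(h_0)}\ge1 .
\end{equation}

The following normalization is used in all proofs. Rescaling time changes neither $r$ nor $\kappa$, so we take $\omega=1/2$. Write
\[
\epsilon=h_0-h,\qquad u(t)=h-\tau(t)\ge0 .
\]
Lemma~\ref{L1} applies for small $\epsilon\ge0$. System \eqref{plant} is \eqref{frozen} with $f(t)=A_d[x(t-h+u(t))-x(t-h)]$. Put $\beta=\bar\lambda e^{-\bar\lambda h}w^TA_d\bar v$, and choose the phase of $v$ so that $\beta=-a\kappa$ at $h_0$. Write $x_t=Ez+y$ with $y\in Y$. Taylor's formula and the Cauchy--Schwarz inequality give
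\begin{equation}\label{planar}
\begin{aligned}
|f|&\le C\big(u|z|+\sqrt u\,\|y\|\big),\\
\dot z&=\lambda z+u(\beta\bar z-\lambda'z)+O\big(u^2|z|+\sqrt u\,\|y\|\big).
\end{aligned}
\end{equation}
Along $z=e^{jt/2}$, the effect of $u$ on $\log|z|$ is therefore weighted by
\[
\psi_0(t)=-a(1+\kappa\cos t).
\]
Shortening the delay is stabilizing on average. If $\kappa>1$, it is destabilizing during part of each half oscillation.

\section{Delay Margin and Worst-Case Delay}\label{S4}

The first result gives the true price of delay variation.

\begin{theorem}\label{T1}
Under Assumption~\ref{A1},
\[
\bar h(r)=h_0-\frac{c(\kappa)}{2\omega}\,r+O(r^2)\qquad\text{as }r\downarrow0 .
\]
If $\kappa<1$, then $\bar h(r)=h_0$ for all sufficiently small $r$.
\end{theorem}

The proof follows solutions through half oscillations, called cycles. We first fix a small $\delta>0$ and then take $r$ small, with $\pi r\le\delta$ and $0\le\epsilon\le\delta$. The constants $C$ and $c_0$ do not depend on $\delta$. Let $\mathcal U$ be the set of $r$-Lipschitz functions $u:[0,\infty)\to[0,\delta]$.

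\begin{lemma}\label{L2}
Let $u\in\mathcal U$ and $x_0=E1+y$ with $y\in\mathcal B$. Then $\arg z$ increases on $[0,7]$ at rate at least $1/4$, and reaches $\pi$ at a time $T\in[6,7]$. Define $G\in\mathbf R$ and $F\in Y$ by
\[
x_T=-e^G(E1+F).
\]
Then $F\in\mathcal B$ and, with $\eta=\max_{[0,2\pi]}u$,
\begin{gather}
|T-2\pi|\le C(\eta+\epsilon),\qquad N(F)\le e^{-\mu}N(y)+C(\eta+\epsilon),\label{cyc1}\\
G=-2\pi a\epsilon+\int_0^{2\pi}\psi_0u\,dt+O\big((\eta+\epsilon+N(y))^2\big).\label{cyc2}
\end{gather}
\end{lemma}

\begin{proof}
By Gronwall's inequality, $x$ is bounded in $H^1[-h,7]$, so $|f|\le C\sqrt\delta$. The first assertion follows from
\begin{equation}\label{zint}
z(t)=e^{\lambda t}\Big(1+\int_0^te^{-\lambda s}w^Tf(s)\,ds\Big).
\end{equation}
Now work on $[0,\max\{T,2\pi\}]$, and let $\hat\eta$ be the maximum of $u$ there. By \eqref{shift}, $\|f\|_{L_2}\le C\hat\eta$. Hence $|T-2\pi|+|G|\le C(\hat\eta+\epsilon)$. Since $\hat\eta\le\eta+r|T-2\pi|$, we obtain $\hat\eta\le2\eta+\epsilon$.

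Next, $Px_T=S(T)y+O(\hat\eta)$ in $\mathcal H$. Thus $N(F)\le e^{-G-6\mu}N(y)+C\hat\eta$. For small $\delta$ this gives \eqref{cyc1} and $F\in\mathcal B$.

Finally, $x$ differs from $2\re(e^{\lambda t}v)$ by $O(N(y)+\hat\eta)$ in $H^1$. By \eqref{shift},
\[
w^Tf=u\,(\beta e^{\bar\lambda t}-\lambda'e^{\lambda t})+O\big(\hat\eta(N(y)+\hat\eta)\big)\quad\text{in }L_2 .
\]
Insert this into $G=\log|z(T)|$, using \eqref{zint} and $\re\lambda=-a\epsilon+O(\epsilon^2)$. The result is \eqref{cyc2}.
\end{proof}

Iterating the lemma along $u\in\mathcal U$ produces times $t_k$, states $y_k\in\mathcal B$, inputs $u_k=u(t_k+\cdot)$ and logarithmic gains $G_k$.

\begin{lemma}\label{L3}
Given a small $\delta$ and a constant $C_0$, the following holds for all sufficiently small $r$, uniformly in $\epsilon$. If there is $\alpha\in(0,1]$ such that $\sum_{k<i}G_k\le C_0-\alpha i$ for all $i$, all $u\in\mathcal U$ and all $y_0\in\mathcal B$, then \eqref{plant} is robustly stable on $\mathcal T_{h,r}$.
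\end{lemma}

\begin{proof}
A unit vector of $\mathcal H$ is a combination, with bounded coefficients, of $E1$, $Ej$ and some $E1+y$ with $y\in\mathcal B$. As in Lemma~\ref{L2}, the solution from $Ej$ reaches a bounded multiple of an element of $E1+\mathcal B$ at time $\pi+O(\delta)$. Hence, on any interval $[s,t]$ on which $u\le\delta$,
\[
\|x_t\|\le C_1e^{-\alpha(t-s)/7}\|x_s\|,\qquad C_1=Ce^{C_0}.
\]

Where $u\ge\delta/2$, the delay lies in $[0,h_0-\delta/2]$. By Lemma~\ref{L1}, there is a time $T_\delta$ after which the solution operators for all these constant delays have norm at most $1/4$ on $\mathcal H$. By \eqref{shift}, the variation of the delay over that time changes the operator by at most $C_\delta r$. So for small $r$, on any interval on which $u\ge\delta/2$,
\[
\|x_t\|\le C_\delta e^{-\alpha_\delta(t-s)}\|x_s\|,
\]
with $C_\delta,\alpha_\delta>0$ independent of $r$.

Use the first estimate until $u$ reaches $\delta$, then the second until $u$ reaches $\delta/2$, and so on. A passage from $\delta$ to $\delta/2$ lasts at least $\delta/(2r)$. For small $r$, half of its decay exponent cancels the factor $C_1C_\delta$. Solutions therefore decay uniformly at the rate $\min\{\alpha/7,\alpha_\delta/2\}$. Continuous initial histories are covered because $\|x_h\|\le C\sup|x_0|$.
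\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Let $\Psi_0$ be the $2\pi$-periodic function with
\[
\Psi_0(\pi+s)=a\,\sgn(s)\,(\kappa\sin|s|-|s|)_+,\qquad|s|\le\pi .
\]
Then $\psi_0\le\dot\Psi_0$ almost everywhere, and $\Psi_0(0)=0$. For $u\in\mathcal U$, integration by parts gives
\begin{equation}\label{LP}
\int_0^{2\pi}\psi_0u\le-\int_0^{2\pi}\Psi_0\dot u\le2\pi a\,c(\kappa)\,r .
\end{equation}
For $\kappa>1$, equality holds at $u=rU_{\pi,\theta}$, where $U_{m,b}(t)=(b-|t-m|)_+$.

Let $\eta_k=\max_{[0,2\pi]}u_k$. By \eqref{cyc1}, $\sum_{k<i}N(y_k)^2\le C+C\sum_{k<i}(\eta_k^2+\epsilon^2)$. Hence \eqref{cyc2} yields
\begin{equation}\label{sum}
\sum_{k<i}G_k\le C+\sum_{k<i}\Big(-2\pi a\epsilon+C\epsilon^2+R_k\Big),\qquad
R_k=\int_0^{2\pi}\psi_0u_k+C\eta_k^2 .
\end{equation}
Since $\psi_0$ has mean $-a$, we have $R_k\le-\pi a\eta_k+Cr$ for small $\delta$. So either $R_k\le0$ or $\eta_k=O(r)$. In both cases \eqref{LP} gives $R_k\le2\pi a\,c(\kappa)r+Cr^2$. Take $\epsilon=c(\kappa)r+Kr^2$ with $K$ large and $r$ small. Each summand in \eqref{sum} is then at most $-r^2$, and Lemma~\ref{L3} gives robust stability.

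For $\kappa\le1$, the opposite bound is $\bar h(r)\le h_0$. For $\kappa>1$, start from $y_0=0$ and apply $rU_{\pi,\theta}$ in every cycle. This delay is admissible, because the tent vanishes near $0$ and $2\pi$. For $\epsilon=O(r)$, Lemma~\ref{L2} gives $N(y_k)=O(r)$ and
\[
G_k=2\pi a\big(c(\kappa)r-\epsilon\big)+O(r^2).
\]
With $\epsilon=c(\kappa)r-Kr^2$ and $K$ large, the solution grows exponentially.

Finally, let $\kappa<1$. Then $\psi_0\le-a(1-\kappa)$, and
\[
\int_0^{2\pi}u_k\ge\tfrac12\eta_k\min\{\pi,\eta_k/r\}\ge\frac{\eta_k^2}{2\delta}.
\]
Thus $R_k\le0$ for small $\delta$. Lemma~\ref{L3} now applies for every small $\epsilon>0$, with a bound on $r$ that does not depend on $\epsilon$.
\end{proof}

The proof shows that triangular notches are optimal to first order. They are in fact exactly optimal. A \emph{notch train} is a periodic delay of the form
\begin{equation}\label{notch}
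\tau(t)=h-r\big(b-\dist(t,T\mathbf Z)\big)_+,\qquad 0\le b\le T/2,\quad rb\le h .
\end{equation}

\begin{theorem}\label{T2}
Let Assumption~\ref{A1} hold with $\kappa>1$. There is $r_0>0$ such that, for all $0<r\le r_0$ and all $h>0$, the following are equivalent:
\begin{itemize}
\item[(i)] System \eqref{plant} is robustly stable on $\mathcal T_{h,r}$.
\item[(ii)] $h<h_0$, and \eqref{plant} is asymptotically stable for every notch train \eqref{notch}.
\end{itemize}
If $h<h_0$ and (i) fails, then some notch train with $T=\pi/\omega+O(r)$ and $b=\theta/(2\omega)+O(\sqrt r)$ has a nonzero solution with $x(t+T)=-\Gamma x(t)$, where $\Gamma\ge1$.
\end{theorem}

The proof needs a strict form of \eqref{LP} that survives perturbation of the weight.

\begin{lemma}\label{L4}
Let $\kappa>1$. Let $(T,m,b)$ be sufficiently close to $(2\pi,\pi,\theta)$, and let $\psi$ be sufficiently close to $\psi_0$ in $L_\infty[0,T]$. Suppose that
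\begin{equation}\label{stat}
\int_{m-b}^m\psi=\int_m^{m+b}\psi=0 .
\end{equation}
Then every $r$-Lipschitz $u\ge0$ satisfies
\[
\int_0^T\psi\,(u-rU_{m,b})\le-c_0\min\{\eta,\eta^2/r\},\qquad\eta=\max_{[0,T]}|u-rU_{m,b}| .
\]
\end{lemma}

\begin{proof}
By scaling, take $r=1$. Put $I=[m-b,m+b]$, $\Psi(t)=\int_m^t\psi$ and $D=u-U_{m,b}$.

We have $\psi_0(\pi)>0$, and $\psi_0(\pi+s)\le a(\kappa\cos\theta-1)<0$ for $\theta\le|s|\le\pi$. Hence $\psi\le-c_0$ outside $I$. Near each of the zeros $m,m\pm b$ of $\Psi$, the function $\psi$ has a fixed sign and is bounded away from zero. On the rest of $I$, $\Psi$ is close to $\Psi_0$. So on $I$ the function $\Psi$ has the sign of $t-m$, and
\[
|\Psi(t)|\ge c_0\dist(t,\{m,m\pm b\}).
\]
On $I$ we also have $(t-m)\dot D\ge0$ and $|\dot D|\le2$. Integration by parts gives
\[
-\int_0^T\psi D=\int_I|\Psi||\dot D|+\int_{[0,T]\setminus I}|\psi|\,u .
\]
Let $\eta_1=\int_I|\dot D|$. The points of $I$ within $\eta_1/16$ of the three zeros contribute at most $\eta_1/2$ to this integral. So the first term is at least $c_0\eta_1^2$.

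Let $\eta_2$ be the supremum of $u$ outside $I$. Both components of $[0,T]\setminus I$ have length bounded below, and $u$ is $1$-Lipschitz. So the second term is at least $c_0\min\{\eta_2,\eta_2^2\}$. The claim follows from $\eta\le\eta_1+\eta_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Clearly (i) implies (ii). For the remaining assertions, Theorem~\ref{T1} allows us to assume $0<\epsilon\le2c(\kappa)r$. We select the best notch train and show that no input in $\mathcal U$ has a larger average gain per cycle.

\emph{Step 1: the best notch train.}
Fix a small closed square $Z$ centered at $(\pi,\theta)$, so that the tents $U_{m,b}$ with $(m,b)\in Z$ are supported in a compact subinterval of $(0,2\pi)$. The maps $T,G,F$ of Lemma~\ref{L2} are continuous in $(y,u)$ for uniform convergence. By Schauder's theorem, $y\mapsto F(y,rU_{m,b})$ has a fixed point in $\mathcal B$ for each $(m,b)\in Z$. By \eqref{cyc1}, every such fixed point has $N(y)=O(r)$ and $T=2\pi+O(r)$.

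The set of all these triples $(y,m,b)$ is compact. Choose one that maximizes $G$, and mark its data with a star. Comparing with $(m,b)=(\pi,\theta)$ in \eqref{cyc2} gives
\[
\int_0^{2\pi}\psi_0\,(u^*-rU_{\pi,\theta})\ge-Cr^2 .
\]
Lemma~\ref{L4} with $\psi=\psi_0$ shows that $(m^*,b^*)=(\pi,\theta)+O(\sqrt r)$. This point is interior to $Z$.

Repeating the cycle gives a time shift of a notch train, with a solution on $\mathbf R$ satisfying
\[
x(t+T^*)=-e^{G^*}x(t).
\]
If $G^*\ge0$, this is the solution described in the theorem, and both (i) and (ii) fail. It remains to show that $G^*<0$ implies (i).

Let $x^*$ be this solution for $t\le T^*$, continued with $u^*=0$ afterwards. Write $\tau^*=h-u^*$ and $\phi^*=x_0^*=E1+y^*$. On $[-2h,7]$ we have $x^*=2\re(e^{\lambda t}v)+O(r)$; for negative times this uses the relation above. The differential equation then shows that, on $[-h,7]$, $\dot x^*$ has a bounded Lipschitz constant and
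\begin{equation}\label{xdot}
\dot x^*(t)=2\re(\lambda e^{\lambda t}v)+O(r).
\end{equation}

\emph{Step 2: deviations contract.}
Take any $y\in\mathcal B$ and $u\in\mathcal U$, with solution $x$ and cycle data $T,G,F$. Put
\[
d=N(y-y^*),\qquad\eta=\max_{[0,T^*]}|u-u^*|,\qquad\xi=x-x^* .
\]
Work on $[0,\max\{T,T^*\}]$, and let $\hat\eta$ be the maximum of $|u-u^*|$ there. We have
\[
\dot\xi=A\xi+A_d\xi(t-\tau)+A_d[x^*(t-\tau)-x^*(t-\tau^*)] .
\]
So the $H^1$ norm of $\xi$, and the supremum of $|\dot\xi|$ over $t\ge0$, are $O(d+\hat\eta)$. By \eqref{shift}, $\xi$ solves \eqref{frozen} with a forcing of $L_2$ norm $O(\delta d+\hat\eta)$. Since $\ell\xi_0=0$, the same bound holds for $z-z^*$. As $\arg z^*$ increases at rate at least $1/4$,
\begin{equation}\label{TG}
|T-T^*|+|G-G^*|\le C(\delta d+\hat\eta).
\end{equation}
Together with $\hat\eta\le\eta+r|T-T^*|$, this gives $\hat\eta\le2\eta+Crd$. Moreover, in $\mathcal H$,
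\[
P\xi_T=S(T)(y-y^*)+O(\delta d+\hat\eta),\qquad x^*_T-x^*_{T^*}=O(|T-T^*|).
\]
Recall that $F=-e^{-G}Px_T$. For small $\delta$ we obtain
\begin{equation}\label{contr}
N(F-y^*)\le e^{-\mu}d+C\eta .
\end{equation}

\emph{Step 3: linearization.}
Let $\zeta$ solve
\begin{equation}\label{lin}
\dot\zeta=A\zeta+A_d\zeta(t-\tau^*)+A_d\dot x^*(t-\tau^*)(u-u^*),\qquad\zeta_0=y-y^* .
\end{equation}
Define linear maps $M$ and $B$ by $-e^{-G^*}\zeta_{T^*}=M(y-y^*)+B(u-u^*)$.

The function $\xi$ satisfies \eqref{lin} with the extra forcing $A_d[\xi(t-\tau)-\xi(t-\tau^*)]+O(\eta^2)$. By \eqref{shift}, its $L_2$ norm is $O((d+\eta)^2)$. In the weaker norm of $\mathcal M$ we also have $\|\xi_T-\xi_{T^*}\|_0\le C|T-T^*|(d+\eta)$. Expand $x_T=x_T^*+\xi_T$ about $T^*$ and multiply by $-e^{-G^*}$. Using \eqref{TG} and \eqref{contr}, we find in $\mathcal M$ that
\begin{equation}\label{expand}
(G-G^*)\phi^*-(T-T^*)\phi^{*\prime}+(F-y^*)=M(y-y^*)+B(u-u^*)+O\big((d+\eta)^2\big).
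\end{equation}

We next estimate $M$ and $B$ for data in $\mathcal M\times L_1$ of norm one. The substitution $s'=s-\tau^*(s)$ has slope $1+O(r)$. With Gronwall's inequality it shows that $\zeta$ is bounded on $[0,T^*]$. With the Cauchy--Schwarz inequality it shows that
\[
\int_0^t[\zeta(s-\tau^*(s))-\zeta(s-h)]\,ds=O(\sqrt r).
\]
By Gronwall's inequality for the integrated equation, $\zeta$ is uniformly within $O(\sqrt r)$ of the solution of \eqref{frozen} with the same history and forcing. In view of \eqref{xdot}, Lemma~\ref{L1}(a), and $e^{\lambda T^*}=-1+O(r)$, we get in operator norm
\begin{equation}\label{MB}
M=-S(T^*)+O(\sqrt r),\qquad\|B\|_{L_1\to\mathcal M}\le C,\qquad
\re\ell B=\int_0^{T^*}\psi_0\,(\cdot)+O(\sqrt r).
\end{equation}

\emph{Step 4: a telescoping term.}
Since $\phi^*=E1+O(r)$ and $\phi^{*\prime}=E(j/2)+O(r)$, we have
\[
\mathcal M=\mathbf R\phi^*\oplus\mathbf R\phi^{*\prime}\oplus Y .
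\]
Let $\gamma$ be the coefficient of $\phi^*$ in this decomposition, and let $\Pi$ be the projection onto $Y$. Then $\gamma=\re\ell+O(r)$ and $\Pi=P+O(r)$.

On $Y$, \eqref{MB} gives $\gamma M=O(\sqrt r)$ and $I-\Pi M=I+S(T^*)+O(\sqrt r)$. By Lemma~\ref{L1}(b), the latter operator has a uniformly bounded inverse. Define a linear functional on $Y$ by
\[
\Lambda=\gamma M(I-\Pi M)^{-1}=O(\sqrt r).
\]
It satisfies $(\gamma+\Lambda\Pi)M=\Lambda$ on $Y$. Applying $\gamma+\Lambda\Pi$ to \eqref{expand} gives
\begin{equation}\label{key}
G-G^*+\Lambda(F-y)=\int_0^{T^*}\psi\,(u-u^*)\,dt+O\big((d+\eta)^2\big).
\end{equation}
Here $\psi\in L_\infty$ represents the functional $(\gamma+\Lambda\Pi)B$ on $L_1$. By \eqref{MB}, $\|\psi-\psi_0\|_{L_\infty}=O(\sqrt r)$.

\emph{Step 5: optimality among all delays.}
Apply \eqref{key} to the fixed points of Step~1 with $(m,b)$ near $(m^*,b^*)$. For these, $F=y$ and $G\le G^*$, and $d\le C\eta$ by \eqref{contr}. So the differentiable function $(m,b)\mapsto\int\psi\,U_{m,b}$ is stationary at $(m^*,b^*)$. This is exactly \eqref{stat}.

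Lemma~\ref{L4} therefore applies. Since $\eta\le\delta$ and $r\le\delta$, the integral in \eqref{key} is at most $-c_0\eta^2/\delta$ for every $u\in\mathcal U$.

Now follow an arbitrary sequence of cycles, with deviations $d_k$ and $\eta_k$. By \eqref{contr}, $\sum_{k<i}d_k^2\le C+C\sum_{k<i}\eta_k^2$. The terms $\Lambda(y_{k+1}-y_k)$ telescope. Summing \eqref{key} gives
\[
\sum_{k<i}G_k\le iG^*+C+\Big(C-\frac{c_0}{\delta}\Big)\sum_{k<i}\eta_k^2\le iG^*+C
\]
for small $\delta$. If $G^*<0$, Lemma~\ref{L3} proves (i).
\end{proof}

\begin{remark}
For $r\le r_0$, Theorem~\ref{T2} reduces the computation of the exact margin to Floquet analysis over the two parameters $(T,b)$. For any $r$, the same computation gives an upper bound on $\bar h(r)$.
\end{remark}

We now turn to the LPV system
\[
\dot x=A(\rho)x+A_d(\rho)x(t-\tau(t)),\qquad\rho(t)\in[0,1]^{n_\rho},\quad|\dot\rho_i|\le\nu_i ,
\]
where $\rho$ is Lipschitz and the matrices are twice continuously differentiable in $\rho$. Its margin $\bar h(r,\nu)$ is defined as before, with uniformity also over $\rho(\cdot)$.

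\begin{theorem}\label{T3}
Let $(A(0),A_d(0))$ satisfy Assumption~\ref{A1}. Suppose that all frozen systems with $(\rho,\tau)\in[0,1]^{n_\rho}\times[0,h_0]$ are exponentially stable, except the one at $(0,h_0)$. With derivatives taken at $\rho=0$, suppose that
\[
a_i:=-\re\, w^T(\partial_iA+e^{-j\omega h_0}\partial_iA_d)v>0
\]
for each $i$, and put $\kappa_i=|w^T(\partial_iA+e^{j\omega h_0}\partial_iA_d)\bar v|/a_i$. Then, as $\bar\nu=\max\{r,\nu_1,\dots,\nu_{n_\rho}\}\downarrow0$,
\[
\bar h(r,\nu)=h_0-\frac1{2\omega}\Big(c(\kappa)\,r+\sum_{i=1}^{n_\rho}\frac{a_i}{a}\,c(\kappa_i)\,\nu_i\Big)+O(\bar\nu^2).
\]
\end{theorem}

\begin{proof}
Set $u^0=h-\tau$, $u^i=\rho_i$ and $(a_0,\kappa_0,\nu_0)=(a,\kappa,r)$. The forcing $f$ acquires the terms $(A(\rho)-A(0))x(t)+(A_d(\rho)-A_d(0))x(t-\tau)$. These are linear in $\rho$ up to $O(|\rho|^2)$. The proofs of Lemmas~\ref{L2} and~\ref{L3} carry over, with $\max_iu^i$ measuring the size of the input and $\bar\nu$ in place of $r$. The integral in \eqref{cyc2} becomes $\sum_i\int_0^{2\pi}\psi_iu^i$, where
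\[
\psi_i(t)=-a_i\big(1+\kappa_i\cos(t-\varphi_i)\big)
\]
for certain phases $\varphi_i$.

Define $\Psi_i$ like $\Psi_0$, using $a_i,\kappa_i$ and a shift by $\varphi_i$. Put
\[
L=\sum_i\Big(\int_0^{2\pi}\psi_iu^i-\Psi_i(0)\big[u^i(2\pi)-u^i(0)\big]\Big).
\]
Integration by parts gives $L\le2\pi\sum_ia_ic(\kappa_i)\nu_i$. Also $L\le-2\pi(\min_ia_i)\eta+C\bar\nu$. Over successive cycles the bracketed terms telescope, with an error per cycle of at most
\[
C\bar\nu|T-2\pi|\le C(\bar\nu^2+\eta^2+\epsilon^2).
\]
Thus \eqref{sum} holds with $L$ in place of the integral and an additional $C\bar\nu^2$ per cycle. The lower bound on $\bar h(r,\nu)$ follows as in Theorem~\ref{T1}.

For the upper bound, let $U^i$ be the $2\pi$-periodic tent that is optimal for $\psi_i$, or zero if $\kappa_i\le1$. Let $\epsilon=O(\bar\nu)$, and in each cycle apply
\[
u^i(t)=\sigma\nu_iU^i\big(\min\{t/\sigma,2\pi\}\big),\qquad\sigma=1-K\bar\nu .
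\]
For large $K$, \eqref{cyc1} gives $2\pi\sigma\le T$. Each $u^i$ thus returns to its initial value, and the concatenation is admissible. Starting from $y_0=0$, every cycle has
\[
G_k=2\pi\Big(\sum_ia_ic(\kappa_i)\nu_i-a\epsilon\Big)+O(\bar\nu^2).
\]
Together with $\bar h(r,\nu)\le h_0$, this proves the upper bound.
\end{proof}

\section{Conservatism of Quadratic Functionals}\label{S5}

We return to \eqref{plant} and compare the true margin with the best one obtainable from a quadratic LKF.

\begin{definition}
A \emph{quadratic certificate} for $(h,r)$ is a family of quadratic forms $V(\tau,\cdot)$ on $\mathcal H$, indexed by $\tau\in[0,h]$, such that for some $\alpha>0$:
\begin{itemize}
\item[(a)] $\alpha|\phi(0)|^2\le V(\tau,\phi)\le\alpha^{-1}\|\phi\|^2$;
\item[(b)] $V(\tau(t),x_t)+\alpha\int_0^t|x|^2$ is nonincreasing for all $\tau\in\mathcal T_{h,r}$ and all $x_0\in\mathcal H$.
\end{itemize}
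The supremum of the $h$ for which a certificate exists is denoted by $\bar h_q(r)$.
\end{definition}

No structure is imposed on the kernels or on their dependence on $\tau$. The class includes the usual functionals with integrals over $[t-\tau(t),t]$, multiple integrals of $\dot x$, and Legendre augmentations of any order.

Let $q(\kappa)$ be the infimum of all $\sigma\ge0$ for which there is a locally Lipschitz $p:[0,\infty)\to\mathbf R$ with
\begin{equation}\label{ode}
\big(p(U)-\kappa U\big)^2+p'(U)^2\le(\sigma+U)^2\quad\text{for almost every }U\ge0 .
\end{equation}
The choice $p=\kappa U$ shows that $q(\kappa)\le\kappa$. The choice $p=0$ shows that $q(\kappa)=0$ for $\kappa\le1$.

\begin{theorem}\label{T4}
Under Assumption~\ref{A1},
\[
\bar h_q(r)=h_0-\frac{q(\kappa)}{2\omega}\,r+o(r)\qquad\text{as }r\downarrow0 .
\]
Moreover,
\begin{align}
q(\kappa)&\ge\frac{\pi}{\theta+\sin\theta}\,c(\kappa)>c(\kappa)&&\text{if }\kappa>1,\label{q1}\\
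q(\kappa)&\ge\kappa+1-\sqrt{\pi\kappa+1}&&\text{if }\kappa\ge1+\pi/4.\label{q2}
\end{align}
In particular, if $\kappa>1$, then $\bar h_q(r)<\bar h(r)$ for all sufficiently small $r>0$. The ratio $q(\kappa)/c(\kappa)$ tends to $\infty$ as $\kappa\downarrow1$ and to $\pi/2$ as $\kappa\to\infty$.
\end{theorem}

\begin{proof}
Write $U=u/r$ and $\varphi=2\arg z$, so that $|\dot U|\le1$.

\emph{Step 1: reduction of a certificate to the plane.}
A certificate excludes nonzero periodic solutions, so it forces $h<h_0$. Suppose that certificates exist along a sequence $r\to0$ with $\epsilon/r\to\sigma<\infty$. We show that $\sigma\ge q(\kappa)$.

With $Q$ from Lemma~\ref{L1}, define
\[
\tilde V_U(z)=\inf_{y\in Y\cap\mathcal H}\Big(V(h-rU,Ez+y)+r^{-1/2}Q(y)\Big).
\]
This is a nonnegative quadratic form on $\mathbf C\cong\mathbf R^2$.

Along the constant delay $h$ we have $\ell x_h=e^{\lambda h}\ell x_0$. Therefore
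\[
V(h,x_0)\ge\alpha\sup_{t\ge0}|x(t)|^2\ge c_0\alpha|\ell x_0|^2 .
\]
If $V$ is multiplied by a positive scalar, the trace of $\tilde V_0$ is thus a concave function of that scalar which runs from $0$ to $\infty$. We scale $V$ so that the trace equals $2$.

Fix $L$, and let constants in Steps~1 and~2 depend on it. Take a $1$-Lipschitz path $U:[0,t]\to[0,L]$ with $t\le L$. Start from $Ez_0+y_0$, where $|z_0|=1$ and $y_0$ attains the infimum to within $r^2$. Put $J=\int_0^t\|y\|^2$. Let $\hat z$ solve
\[
\dot{\hat z}=\lambda\hat z+rU(\beta\bar{\hat z}-\lambda'\hat z),\qquad\hat z(0)=z_0 .
\]
By \eqref{planar} and Gronwall's inequality,
\[
|z(t)-\hat z(t)|\le C\big(r^2+\sqrt{rJ}\big),\qquad\int_0^t|f|^2\le C(r^2+rJ).
\]
Since $V$ is nonincreasing, Lemma~\ref{L1}(c) gives
\begin{equation}\label{red}
\tilde V_{U(t)}(z(t))+\tfrac12r^{-1/2}J\le\tilde V_{U(0)}(z_0)+Cr^{3/2}.
\end{equation}
First take $U(0)=0$ and $z_0=1,j$. Then $J=O(\sqrt r)$, and the two endpoints are nearly orthonormal. So the forms $\tilde V_U$ with $U\le L$ are uniformly bounded.

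It follows from \eqref{red} that $J=O(\sqrt r)$ on every path. Replacing $z(t)$ by $\hat z(t)$ in \eqref{red} then costs at most $C(r^2+\sqrt{rJ})\le\frac12r^{-1/2}J+Cr^{3/2}$. Hence
\begin{equation}\label{red2}
\tilde V_{U(t)}(\hat z(t))\le\tilde V_{U(0)}(z_0)+Cr^{3/2}.
\end{equation}

\emph{Step 2: passage to the limit.}
We have $\hat z(t)=e^{jt/2}z_0+O(r)$. A constant path with $t=\pi$ in \eqref{red2} shows that the two eigenvalues of $\tilde V_U$ differ by $O(r)$. Paths from $0$ to $U$ and from $U$ to $0$ show that its trace is $2+O(r)$. Thus
\[
\tilde V_U(z)=|z|^2\big(1+2ar\,W_r(U,\varphi)\big),
\]
where $W_r$ is a trigonometric polynomial of degree one in $\varphi$. Its coefficients are locally bounded in $U$, uniformly in small $r$.

Pass to a subsequence along which $W_r\to W$ for all rational $U$. Write $\varphi=2\arg z_0$. Since
\[
\log|\hat z(t)|=-ar\int_0^t\big[\sigma+U(s)(1+\kappa\cos(\varphi+s))\big]ds+o(r),
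\]
inequality \eqref{red2} gives, for paths with rational endpoints,
\[
W(U(t),\varphi+t)-W(U(0),\varphi)\le\int_0^t\big[\sigma+U(s)(1+\kappa\cos(\varphi+s))\big]ds .
\]
Paths of slope $\pm1$ show that $W$ is locally Lipschitz in $U$. It therefore extends to all $U\ge0$, and for almost every $U$ and all $\varphi$,
\[
W_\varphi+|W_U|\le\sigma+U+\kappa U\cos\varphi .
\]
The function $-W(U,-\varphi)$ satisfies the same inequality. So does the average of the two, which has the form $p(U)\sin\varphi$. For that function the inequality is \eqref{ode}. Hence $\sigma\ge q(\kappa)$.

\emph{Step 3: construction of a certificate.}
Let $\sigma>q(\kappa)$ and $\epsilon=\sigma r$. Take a solution $p_1$ of \eqref{ode} for a smaller value of $\sigma$. For small $\vartheta>0$, the function $p=(1-\vartheta)p_1+\vartheta\kappa U$ satisfies
\[
\sqrt{(p-\kappa U)^2+p'^2}\le\sigma+U-\vartheta(1+U).
\]
Constants in this step may depend on $\sigma$. With $z=\ell\phi$, define
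\[
V_0(\tau,\phi)=|z|^2+2ar\,p(U)\im(z^2)+KQ(P\phi).
\]
Note that $|rp(U)|\le C(r+u)$. By \eqref{planar} and Lemma~\ref{L1}(c), for almost every $t$,
\begin{align*}
\dot V_0\le{}&2ar|z|^2\big[(p-\kappa U)\cos\varphi+p'\dot U\sin\varphi-\sigma-U\big]-K\|y\|^2\\
&+C(r+u)^2|z|^2+C\sqrt u\,|z|\|y\|+CK\big(u^2|z|^2+u\|y\|^2\big).
\end{align*}
The first term is at most $-2a\vartheta(r+u)|z|^2$. Choose $K$ large to absorb the cross term, and then choose $\delta$ small. For $u\le\delta$ and small $r$,
\[
\dot V_0\le-a\vartheta(r+u)|z|^2-\tfrac12K\|y\|^2 .
\]

For a constant delay $\tau_i\in[0,h-\delta/2]$, the last part of Lemma~\ref{L1} gives a quadratic form $V_i$ on $\mathcal H$. The corresponding forcing satisfies $|f|^2\le C|\tau-\tau_i|\,\|x_t\|^2$. Hence $\dot V_i\le-\frac12\|x_t\|^2$ while $\tau$ lies in a neighborhood of $\tau_i$ whose size is independent of $r$.

Combine $V_0$ and finitely many $V_i$ by a smooth partition of unity in $\tau$, with derivatives bounded independently of $r$. Give $V_0$ weight one for $u\le\delta/2$ and weight zero for $u\ge\delta$. Differentiating the weights adds at most $C_\delta r\|x_t\|^2$. This occurs only where $u\ge\delta/2$, and there the decay rate is bounded below independently of $r$. For small $r$ the sum therefore satisfies $\dot V\le-\alpha_1\|x_t\|^2$ with some $\alpha_1>0$. Adding a small multiple of $|\phi(0)|^2$ gives a certificate.

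\emph{Step 4: bounds on $q$.}
Let $p$ satisfy \eqref{ode}, and put $g=\kappa U-p$. Then $|g(0)|\le\sigma$ by continuity. Let $\chi\ge0$ be Lipschitz on $[0,L]$, with $\chi(L)=0$ and $\chi^2+\chi'^2=1$. Integration by parts and the Cauchy--Schwarz inequality give
\[
\kappa\int_0^L\chi=\int_0^L(\chi p'-\chi'g)-\chi(0)g(0)\le\sigma\big(L+\chi(0)\big)+\frac{L^2}2 .
\]
The choice $L=\theta$, $\chi=\sin(\theta-U)$ gives \eqref{q1}, since $\theta+\sin\theta<\pi$. The choice $L=\sqrt{\pi\kappa+1}-1\ge\pi/2$, $\chi=\sin\min\{L-U,\pi/2\}$ gives \eqref{q2}.

As $\kappa\downarrow1$ we have $\theta\to0$, so $q/c\to\infty$. As $\kappa\to\infty$ we have $q/\kappa\to1$ and $c/\kappa\to2/\pi$.
\end{proof}

\begin{remark}
Appending stable filters driven by $x(t)$ and $x(t)-x(t-\tau(t))$, as in \cite{Wu}, gives a block triangular system of the form \eqref{plant}. Its critical left vector is $(w,0)$, so $h_0$, $\omega$ and $\kappa$ are unchanged. Quadratic functionals that include the states of such filters are therefore subject to the same limit. Theorem~\ref{T4} makes no claim about IQC tests whose multipliers do not come from a quadratic functional.
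\end{remark}

\section{Numerical Examples}\label{S6}

The values below are obtained from the closed formulas. For $\dot x=-\alpha x-x(t-\tau)$ with $0\le\alpha<1$, the characteristic equation gives
\[
\omega=\sqrt{1-\alpha^2},\qquad h_0=\frac{\arccos(-\alpha)}{\omega},\qquad\frac1{\lambda'(h_0)}=1+j\,\frac{\alpha+h_0}{\omega}.
\]
By \eqref{rankone}, $\kappa=\sqrt{1+(\alpha+h_0)^2/\omega^2}$.

\emph{Example 1.} A widely used benchmark for time-varying delay criteria \cite{Fri,SG} is
\[
A=\begin{bmatrix}-2&0\\0&-0.9\end{bmatrix},\qquad A_d=\begin{bmatrix}-1&0\\-1&-1\end{bmatrix}.
\]
Its critical roots are those of the scalar equation with $\alpha=0.9$, and $v=(0,1)^T$ is real. Hence $h_0\approx6.1726$, $\kappa\approx16.256$ and $\theta\approx2.9586$. The true margin decreases from $h_0$ with slope $c(\kappa)/(2\omega)\approx10.17$. By \eqref{q2}, the best quadratic certificate has slope greater than $11.5$. No refinement of the integral inequalities can close this gap.

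\emph{Example 2.} For Myshkis's equation $\dot x=-x(t-\tau(t))$ we have $h_0=\pi/2$, $\kappa\approx1.8621$ and $\theta\approx1.8094$. The margin decreases from $\pi/2$ with slope approximately $0.1059$. By \eqref{q1}, quadratic certificates overestimate this slope by more than $12\%$.

\emph{Example 3.} Let $A=0$ and $A_d=\begin{bmatrix}-1&1\\-1&-1\end{bmatrix}$. Then $\omega=\sqrt2$ and $h_0=\pi/(4\sqrt2)$. The vectors $w$ and $\bar v$ are left and right eigenvectors of $A_d$ for different eigenvalues, so $\kappa=0$. For all sufficiently small $r$, the margin is exactly $\pi/(4\sqrt2)$.

\section{Concluding Remarks}\label{S7}

At a simple transversal crossing, the effect of slow delay variation is governed by the number $\kappa$. If $\kappa<1$, the constant-delay margin is retained. If $\kappa>1$, margin is lost linearly in the rate bound, and a periodic notch train is an exact worst case. In that case every quadratic LKF is conservative. The proof of Theorem~\ref{T4} locates the cause. A quadratic form contains only the first harmonic of the resonant phase, whereas the sharp bound \eqref{LP} uses the truncated function $\Psi_0$.

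The results are local in $r$, and the threshold $r_0$ has not been made explicit. Multiple or tangential crossings, the exact worst case at $\kappa=1$, and LPV systems whose critical parameter is not a vertex are not covered. These cases, and the corresponding expansion of the worst-case $\mathcal L_2$ gain, are natural subjects for further work.

\end{document}
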